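\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\cor}{\operatorname{cor}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{How Intransitive Can a Low Rank Tournament Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tournaments with $d$ dimensional representations are used to model preferences that no ranking explains. We ask how far from every ranking such a tournament can be, and we determine the answer up to absolute constants. Over all rank $d$ tournaments on $n$ nodes, the largest possible size of the minimum feedback arc set is a $\frac12-\Theta(\frac1d+\frac1{\sqrt n})$ fraction of the edges. Thus $\Theta(\sqrt n)$ dimensions are necessary and sufficient to be as unrankable as a uniformly random tournament, although the latter has rank $\Theta(n)$. The extremal examples come from a transitive tournament by flipping a different cut between each pair of groups of nodes, and their entire flip classes are unrankable. They also resist richer models: for every even $r\le d$, the best rank $r$ tournament predicts a $\frac12+\Theta(r/d)$ fraction of their edges when $n\ge d^2$. Logarithmic losses are avoided through a packing lemma that controls the Hamming distance in many blocks at once. We derive a corresponding inapproximability result for matrices of low sign rank.
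\end{abstract}

\section{Introduction}
A tournament has \emph{rank $d$}, or is \emph{represented in $d$ dimensions}, if its edges are given by the signs of a skew symmetric matrix of rank at most $d$. Rajkumar, Veerathu and Mir \cite{rvm} studied these classes through their forbidden configurations. They showed that the rank $2$ class is the flip class of the transitive tournament, and they gave an algorithm for the minimum feedback arc set problem on it. The purpose of using more dimensions is to express more intransitivity. Forbidden configurations describe local obstructions, but they do not say how much intransitivity a given dimension can express. The usual measure of this is the fraction of edges that the best ranking gets wrong, which lies between $0$ and $1/2$. This suggests two questions.

\emph{1) How close to $1/2$ can the error of the best ranking be, for a rank $d$ tournament on $n$ nodes?}

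\emph{2) How much does it help to replace the ranking by a model with $r<d$ dimensions?}

We settle the first question for all $n$ and $d$, up to absolute constants. The answer (Theorem \ref{thm:main}) is
\[
\frac12-\Theta\Big(\frac1d+\frac1{\sqrt n}\Big).
\]
That a ranking this good always exists follows quickly from the theorems of Forster and Grothendieck. The main work is to show that nothing better holds. The obvious candidate, a random tournament on $d$ nodes, only reaches $\frac12-\Theta(1/\sqrt d)$. We show that $d$ dimensions can imitate a random tournament on $d^2$ nodes.

For the second question, we construct rank $d$ tournaments on which every rank $r$ model has error at least $\frac12-O(r/d+\sqrt{r/n})$. This is the worst possible behaviour when $r$ is bounded, and also when $d\ge\sqrt{rn}$. In the remaining range the bound is tight for our examples, but we do not know whether other examples do worse.

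\textbf{Organization of the Paper:} Sections \ref{sec:rel} and \ref{sec:prelim} cover earlier work and preliminaries. Section \ref{sec:flip} gives the construction, and Section \ref{sec:random} analyzes its random version. Sections \ref{sec:rank} and \ref{sec:approx} treat the two questions, and Section \ref{sec:conc} concludes. Three short proofs are in the appendix.

\section{Related Work}
\label{sec:rel}
To our knowledge, neither question has been studied before. The closest work falls into three groups.

\textbf{Unrankable Tournaments:} With no restriction on the rank, the first question is due to Erd\H{o}s and Moon \cite{em}. Spencer \cite{sp71,sp80} proved that the answer is $\frac12-\Theta(1/\sqrt n)$, and de la Vega \cite{dlv} gave a dyadic argument for random tournaments. That argument uses the independence of all edges, which a low rank tournament cannot have. The standard bounds through eigenvalues \cite{satake} or the cut norm \cite{cmm} do not need independence, but they lose a logarithmic factor.

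\textbf{Sign Rank and Its Approximation:} Forster's method \cite{forster} shows that a matrix of sign rank $d$ has correlation $\Omega(1/d)$ with a rank one sign matrix; see \cite{hhptz} for this view of the method. Theorem \ref{thm:guarantee} adapts that known argument. In the other direction, the Sylvester matrix of order $4^j$ has sign rank at most $3^j$ (see, e.g., \cite{mbv}). This gives sign matrices with correlation $O(d^{-\log_3 2})$, where $\log_3 2\approx0.63$. Sylvester matrices cannot serve for our second question, because they are well approximated in subpolynomial sign rank \cite{aw,bhkr}. Uniformly random matrices are hard to approximate \cite{aw}, but their own sign rank is linear.

\textbf{Sources of the Techniques:} Arrays of rank one sign blocks are familiar from design theory \cite{kharaghani}. Indexing a pair by its midpoint and then using strict convexity is reminiscent of constructions of induced matchings \cite{ams}. Lemma \ref{lem:net} is a many-block version of the packing bounds of Dudley \cite{dudley} and Haussler \cite{haussler}. Its proof combines Dudley's sampling idea with the halving algorithm \cite{littlestone}, and it samples each block on demand, as in collaborative learning \cite{bhpq}. The chaining argument that follows it is standard.

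\section{Preliminaries}
\label{sec:prelim}
\textbf{Tournaments and Representations:} Throughout, $n\ge2$. We identify a tournament $\bT$ on $[n]$ with the skew symmetric matrix having $T_{uv}=1$ when $u$ beats $v$. Ranks of tournaments are positive even integers, and ``rank $d$'' always means rank at most $d$. Let $\bJ$ be the $d\times d$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. By the normal form of skew symmetric matrices, $\bT$ has rank $d$ exactly when there are $\bh_1,\dots,\bh_n\in\R^d$ with $T_{uv}\,\bh_u^\top\bJ\bh_v>0$ for all $u\ne v$.

\textbf{Rankings and Correlation:} For tournaments $\bT,\bA$ on $[n]$, put
\[
\cor(\bT,\bA)=\binom n2^{-1}\sum_{u<v}T_{uv}A_{uv},
\qquad
\alpha_r(\bT)=\max_{\bA\text{ of rank }r}\cor(\bT,\bA).
\]
The two tournaments disagree on a $(1-\cor(\bT,\bA))/2$ fraction of the pairs. A ranking $\sigma$ defines a transitive tournament $\bT_\sigma$, represented by the rank $2$ matrix $(\sigma(v)-\sigma(u))_{u,v}$. We write
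\[
\er(\bT)=\min_\sigma\frac{1-\cor(\bT,\bT_\sigma)}2
\]
for the fraction of edges in a minimum feedback arc set.

\textbf{Flip Classes:} To flip a cut is to reverse all edges across it, which conjugates $\bT$ by a diagonal sign matrix. The flip class of $\bT$ consists of the tournaments obtained in this way, up to isomorphism. A flip preserves rank, and flipping the same cut in two tournaments preserves their correlation. Hence
\begin{equation}
\label{eq:flip}
\er(\bT')\ge\frac{1-\alpha_2(\bT)}2\qquad\text{for every $\bT'$ in the flip class of $\bT$.}
\end{equation}

\textbf{Capacity:} Let $\Omega$ be a finite set and $p$ a positive integer. A class $\cA\subseteq\{\pm1\}^\Omega$ has \emph{capacity $p$} if, for every real $\tau\ge p$, it has at most $(8e\tau/p)^p$ restrictions to any set of at most $\tau$ coordinates. This property survives the deletion of coordinates. Warren's theorem \cite{warren} states that $t\ge p$ real polynomials of degree at most $k$ in $p$ variables take at most $(4ekt/p)^p$ sign patterns in $\{\pm1\}^t$. Apply it to the quadratics $\bh_u^\top\bJ\bh_v$, using the trivial bound $2^p$ for fewer than $p$ coordinates. It shows that the rank $r$ tournaments on $[n]$ have capacity $nr$.

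\textbf{Three Classical Facts:} We use the following results.
\begin{itemize}
\item[(F)] (Forster \cite{forster}.) Suppose that $n\ge d$ and that every $d$ of the vectors $\bh_1,\dots,\bh_n\in\R^d$ are linearly independent. Then there is an invertible $\bB$ such that the unit vectors $g_v=\bB\bh_v/\|\bB\bh_v\|$ satisfy $\sum_v g_vg_v^\top=\frac nd I$.
\item[(G)] (Grothendieck's inequality, in the form of Alon and Naor \cite{an}.) Given a matrix $\bT$, a randomized polynomial time algorithm finds $x,y\in\{\pm1\}^n$ such that $\E\,x^\top\bT y$ is at least $0.56$ times the maximum of $\sum_{u,v}T_{uv}\langle f_u,g_v\rangle$ over unit vectors $f_u,g_v$.
\item[(K)] (Khintchine's inequality.) A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/3}$.
\end{itemize}

\section{Blockwise Flips and Their Rank}
\label{sec:flip}
Flipping one cut of the transitive tournament gives $T_{uv}=s_us_v$ for $u<v$, where the signs $s_u$ describe the cut. We now allow each pair of groups of nodes to use its own cut.

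\begin{definition}
Let $1\le m\le n$. Divide $[n]$ into consecutive intervals $V_1,\dots,V_m$ whose sizes differ by at most one. Give each node $u$ signs $s_u(1),\dots,s_u(m)\in\{\pm1\}$. The associated \emph{$m$-block flip} is the tournament with
\[
T_{uv}=s_u(j)\,s_v(i)\qquad\text{for } u<v,\ u\in V_i,\ v\in V_j .
\]
It is \emph{random} if all $nm$ signs are independent and uniform.
\end{definition}

Representing each pair of groups separately would take about $m^2$ dimensions. However, all pairs $(i,j)$ with the same sum can share their dimensions.

\begin{theorem}[\textbf{Rank of blockwise flips}]
\label{thm:rank}
Every $m$-block flip has rank at most $4m-2$.
\end{theorem}
\begin{proof}
Put $s_u(j)=0$ for $j\notin[m]$. For $u\in V_i$ let $w_u(k)=s_u(k-i)\,2^{-(k-2i)^2}$, and define
\begin{equation}
\label{eq:M}
M_{uv}=(v-u)\sum_{k=2}^{2m}w_u(k)\,w_v(k).
\end{equation}
Each $k$ contributes a skew symmetric matrix of rank at most $2$. Take $u<v$ with $u\in V_i$ and $v\in V_j$. Since $(k-2i)^2+(k-2j)^2=2(i-j)^2+2(k-i-j)^2$, we have
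\[
M_{uv}=(v-u)\,4^{-(i-j)^2}\sum_{k=2}^{2m}s_u(k-i)\,s_v(k-j)\,4^{-(k-i-j)^2}.
\]
The term $k=i+j$ of this sum equals $T_{uv}$. The other terms have total absolute value at most $2\sum_{t\ge1}4^{-t^2}<1$. So $M_{uv}$ has the sign of $T_{uv}$.
\end{proof}

\section{Random Blockwise Flips are Hard to Fit}
\label{sec:random}
This section bounds the correlation of a random $m$-block flip with all rank $r$ tournaments. A block with $N^2$ edges depends on only $2N$ random signs, so an error concentrated in a few blocks fluctuates much more than one that is spread out. We therefore need nets that are accurate in every block.

Let $\Omega$ be partitioned into nonempty blocks $\Omega_1,\dots,\Omega_b$. On $\{\pm1\}^\Omega$ define the metric
\[
\rho(\bA,\bA')=\max_{t\le b}\frac{|\{\omega\in\Omega_t:A_\omega\ne A'_\omega\}|}{|\Omega_t|}.
\]
The next lemma says that, as long as $b\le p$, this metric admits the same order of entropy bound as the normalized Hamming distance.

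\begin{lemma}[\textbf{Blockwise packing}]
\label{lem:net}
Let $\cA\subseteq\{\pm1\}^\Omega$ be a nonempty class of capacity $p\ge b$. For every integer $\ell\ge0$ there is $\cN_\ell\subseteq\cA$ with $|\cN_\ell|\le2^{(30+4\ell)p}$ such that every member of $\cA$ is within distance $2^{-\ell}$ of $\cN_\ell$.
\end{lemma}
\begin{proof}
Put $\varepsilon=2^{-\ell-1}$. Let $\cN$ be a maximal subset of $\cA$ with all pairwise distances greater than $2\varepsilon$. It suffices to bound $L=\log_2|\cN|$, and we may assume $L\ge p$.

Independently for each block, draw an infinite sequence of independent uniform elements of that block. For a vector $K=(K_1,\dots,K_b)$ of nonnegative integers, let $S(K)$ be the set formed by the first $K_t$ terms of the $t$th sequence, over all $t$. For $\bA\in\cN$, let $\mathcal V(\bA,K)$ consist of the members of $\cN$ that agree with $\bA$ on $S(K)$. Let $\widehat\bA(K)$ be their coordinatewise majority, with ties resolved to $+1$.

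Fix $\bA\in\cN$ and run the following process from $K=0$. While $\rho(\bA,\widehat\bA(K))>\varepsilon$, take the first block $t$ that witnesses this and increase $K_t$ by one.

The choice of $t$ depends only on terms already revealed, so the new term is conditionally uniform in $\Omega_t$. With probability greater than $\varepsilon$, it is a coordinate at which $\bA$ differs from the current majority. In that case $\mathcal V(\bA,K)$ loses at least half its members. This can happen at most $L$ times, since $\bA$ itself is never removed. The expected number of steps is therefore at most $L/\varepsilon$. By Markov's inequality and averaging, we can fix the sequences so that the process stops within $\tau=2L/\varepsilon$ steps for at least half the members of $\cN$.

Encode each of these members by its final vector $K$ and its restriction to $S(K)$. The code determines $\mathcal V(\bA,K)$, and hence $\widehat\bA(K)$, which is within $\varepsilon$ of $\bA$. So distinct members have distinct codes. As $b\le p\le\tau$, the number of possible $K$ is
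\[
\binom{\lfloor\tau\rfloor+b}{b}\le\binom{\lfloor\tau\rfloor+p}{p}\le(2e\tau/p)^p.
\]
Each allows at most $(8e\tau/p)^p$ restrictions. Thus $2^L\le2(4e\tau/p)^{2p}$. With $z=L/p$, this gives
\[
z\le1+2\log_2(8ez/\varepsilon)\le12+2\ell+2\log_2z\le15+2\ell+z/2,
\]
and so $z\le30+4\ell$.
\end{proof}

Now suppose that each block $\Omega_t$ is a rectangular array with at most $N$ rows and at most $N$ columns. A \emph{random rank one filling} is the vector $\bZ\in\{\pm1\}^\Omega$ whose $t$th block is $\xi_t\eta_t^\top$, where all coordinates of all the $\xi_t,\eta_t$ are independent uniform signs. We need a standard tail estimate, proved in the appendix.

\begin{lemma}
\label{lem:tail}
Let $F>0$ and $y\ge0$. If every block of $\Delta\in\R^\Omega$ has Frobenius norm at most $F$, then $\Pr[\langle\bZ,\Delta\rangle\ge2Fy]\le2^{b-y}$.
\end{lemma}

\begin{lemma}
\label{lem:chain}
Let $\cA\subseteq\{\pm1\}^\Omega$ have capacity $p\ge b$. With probability at least $1-4^{-p}$, every $\bA\in\cA$ satisfies $\langle\bZ,\bA\rangle\le2400\,Np$.
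\end{lemma}
\begin{proof}
Let $\pi_\ell(\bA)$ be a point of $\cN_\ell$ nearest to $\bA$. Put $\pi_{-1}(\bA)=0$ and $\Delta_\ell(\bA)=\pi_\ell(\bA)-\pi_{\ell-1}(\bA)$. Since $\pi_\ell(\bA)=\bA$ for large $\ell$, we have $\bA=\sum_{\ell\ge0}\Delta_\ell(\bA)$.

For $\ell\ge1$, the entries of $\Delta_\ell(\bA)$ lie in $\{0,\pm2\}$, and at most a $3\cdot2^{-\ell}$ fraction of each block is nonzero. So every block has Frobenius norm at most $F_\ell=4N2^{-\ell/2}$. The same bound holds for $\ell=0$. As $\bA$ varies, $\Delta_\ell(\bA)$ takes at most $2^{(60+8\ell)p}$ values.

Apply Lemma \ref{lem:tail} to each of these values with $y=(64+9\ell)p$. The total failure probability is at most $\sum_{\ell\ge0}2^{-(3+\ell)p}\le4^{-p}$. If no failure occurs, then for every $\bA\in\cA$,
\[
\langle\bZ,\bA\rangle\le8Np\sum_{\ell\ge0}(64+9\ell)2^{-\ell/2}\le2400\,Np.\qedhere
\]
\end{proof}

From now on $C=2\cdot10^4$. We have not tried to optimize this constant.

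\begin{theorem}[\textbf{Correlation with rank $r$ models}]
\label{thm:fit}
With probability at least $0.99$, a random $m$-block flip $\bT$ on $n$ nodes satisfies $\alpha_r(\bT)\le Cr/m$ simultaneously for all even $r\ge m^2/n$.
\end{theorem}
\begin{proof}
The case $m=1$ is trivial. Otherwise, take as blocks the rectangles $V_i\times V_j$ with $i<j$, and let $N=\lceil n/m\rceil\le2n/m$. On $V_i\times V_j$, the matrix $\bT$ is the outer product of $(s_u(j))_{u\in V_i}$ and $(s_v(i))_{v\in V_j}$. No sign is used in two blocks, so $\bT$ restricts to a random rank one filling.

The rank $r$ tournaments have capacity $p=nr\ge m^2\ge b$. At most $nN/2$ pairs lie inside the groups. By Lemma \ref{lem:chain}, with probability at least $1-4^{-nr}$,
\[
\alpha_r(\bT)\le\frac{2401\,Nnr}{n^2/4}\le\frac{Cr}m .
\]
The failure probabilities sum to less than $0.01$ over even $r\ge2$.
\end{proof}

\textbf{Remark 1:} The proof uses nothing about rank $r$ tournaments except their capacity. By the Sauer--Shelah lemma, the same bound holds for any fixed class of tournaments with VC dimension at most $nr$, viewed as functions on pairs of nodes.

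\section{How Well Can a Rank $d$ Tournament be Ranked?}
\label{sec:rank}
We first show that low rank forces a ranking that beats chance. Like the rank $2$ algorithm of \cite{rvm}, the procedure ends by comparing cyclic shifts.

\begin{lemma}
\label{lem:shift}
Given $\bT$ and $x,y\in\{\pm1\}^n$, one can find in time $O(n^2)$ a ranking $\sigma$ with $\cor(\bT,\bT_\sigma)\ge x^\top\bT y/(2n(n-1))$.
\end{lemma}
\begin{proof}
Let $Q_0,Q_1,Q_2,Q_3$ contain the nodes with $(x_u,y_u)$ equal to $(1,1)$, $(-1,1)$, $(-1,-1)$ and $(1,-1)$ respectively. Indices are modulo $4$. Order each class so that at least half its internal edges point forward, and consider the four rankings $Q_aQ_{a+1}Q_{a+2}Q_{a+3}$.

A class $Q_a$ precedes $Q_{a+1}$ in three of them and precedes $Q_{a+2}$ in two. So for $u,v$ in different classes, the average of $(\bT_\sigma)_{uv}$ is $(x_uy_v-x_vy_u)/4$. This expression vanishes within a class, where the actual total contribution is nonnegative. Hence the average of $\sum_{u<v}T_{uv}(\bT_\sigma)_{uv}$ is at least
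\[
\frac14\sum_{u<v}T_{uv}(x_uy_v-x_vy_u)=\frac14x^\top\bT y .
\]
Take the best of the four rankings.
\end{proof}

\begin{theorem}[\textbf{Ranking guarantee}]
\label{thm:guarantee}
Every rank $d$ tournament $\bT$ on $n$ nodes satisfies
\[
\er(\bT)\le\frac12-\frac1{8\min\{d,\sqrt n\}}.
\]
A randomized polynomial time algorithm, given only $\bT$, finds a ranking whose expected error obeys this bound.
\end{theorem}
\begin{proof}
We may assume $d\le n$. Take a representation $\bh_1,\dots,\bh_n\in\R^d$. A small perturbation makes every $d$ of these vectors independent without changing the tournament. Take $\bB$ and $g_v$ from (F), and let $f_u$ be the unit vector in the direction of $\bB^{-\top}\bJ^\top\bh_u$. Then $\langle f_u,g_v\rangle$ is a positive multiple of $\bh_u^\top\bJ\bh_v$. In particular it is zero for $u=v$, and
\[
\sum_{u,v}T_{uv}\langle f_u,g_v\rangle=\sum_{u,v}|\langle f_u,g_v\rangle|\ge\sum_{u,v}\langle f_u,g_v\rangle^2=\frac{n^2}d .
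\]
The algorithm in (G) needs no representation, and it returns $x,y$ with $\E\,x^\top\bT y\ge n^2/(2d)$. Lemma \ref{lem:shift} turns them into a ranking with expected correlation at least $1/(4d)$.

Alternatively, choose $x$ uniformly and choose $y$ to maximize $x^\top\bT y$. By (K), $\E\,x^\top\bT y\ge n\sqrt{(n-1)/3}$. Lemma \ref{lem:shift} now gives expected correlation at least $1/(4\sqrt n)$. Return the better of the two rankings.
\end{proof}

We can now answer the first question.

\begin{theorem}[\textbf{Maximum intransitivity in $d$ dimensions}]
\label{thm:main}
For all $n\ge2$ and all even $d\ge2$,
\[
\frac12-\frac{8C}{\min\{d,\sqrt n\}}\ \le\ \max_{\bT}\,\er(\bT)\ \le\ \frac12-\frac1{8\min\{d,\sqrt n\}},
\]
where $\bT$ ranges over the rank $d$ tournaments on $n$ nodes. Moreover, there is a flip class of rank $d$ tournaments in which every member satisfies the lower bound.
\end{theorem}
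\begin{proof}
The upper bound is Theorem \ref{thm:guarantee}. For the lower bound, let $m=\max\{1,\lfloor\min\{d/4,\sqrt n\}\rfloor\}$. Then $4m-2\le d$, $m^2\le n$ and $m\ge\min\{d,\sqrt n\}/8$. Theorems \ref{thm:rank} and \ref{thm:fit} give a rank $d$ tournament with $\alpha_2(\bT)\le2C/m$. By \eqref{eq:flip}, every member of its flip class has error at least $\frac12-C/m$.
\end{proof}

Solving for $d$ and $n$ gives the cost of a prescribed level of intransitivity.

\begin{corollary}
Let $0<\varepsilon<1/2$. A tournament with $\er(\bT)\ge\frac12-\varepsilon$ needs at least $1/(8\varepsilon)$ dimensions and at least $1/(64\varepsilon^2)$ nodes. There is such a tournament with both $O(1/\varepsilon)$ dimensions and $O(1/\varepsilon^2)$ nodes.
\end{corollary}

\section{How Much Does a Lower Dimensional Model Recover?}
\label{sec:approx}
We turn to the second question. Theorem \ref{thm:fit} already limits what a rank $r$ model can achieve. The next two propositions, proved in the appendix, supply the models that match it.

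\begin{proposition}
\label{prop:trunc}
Every $m$-block flip satisfies $\alpha_r(\bT)\ge r/(64m)$ for all even $r$ with $2\le r\le4m$.
\end{proposition}

\begin{proposition}
\label{prop:all}
Every tournament on $n$ nodes satisfies $\alpha_r(\bT)\ge\frac17\sqrt{r/n}$ for all even $r$ with $2\le r\le n$.
\end{proposition}

\begin{theorem}[\textbf{Cost of using too few dimensions}]
\label{thm:approx}
Let $d\ge2$ be even. All implied constants below are absolute.
\begin{enumerate}
\item If $n\ge d^2$, there is a rank $d$ tournament on $n$ nodes with $\alpha_r(\bT)=\Theta(r/d)$ simultaneously for $r=2,4,\dots,d$.
\item For every even $r$ with $2\le r\le n$, the minimum of $\alpha_r(\bT)$ over the rank $d$ tournaments on $n$ nodes is
\[
\Omega\Big(\frac1d+\sqrt{\frac rn}\Big)\qquad\text{and}\qquad O\Big(\frac rd+\sqrt{\frac rn}\Big).
\]
In particular, it is $\Theta(\sqrt{r/n})$ whenever $d\ge\sqrt{rn}$.
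\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, take $m=\lceil d/4\rceil$. As $d$ is even, $4m-2\le d\le4m$. Also $m^2\le n$. Apply Theorems \ref{thm:rank} and \ref{thm:fit} and Proposition \ref{prop:trunc}.

In the second part, the lower bound follows from Theorem \ref{thm:guarantee} and Proposition \ref{prop:all}. For the upper bound, take $m=\max\{1,\lfloor\min\{d/4,\sqrt{rn}\}\rfloor\}$. Then $m\le n$, $4m-2\le d$ and $r\ge m^2/n$. Theorems \ref{thm:rank} and \ref{thm:fit} give a rank $d$ tournament with
\[
\alpha_r(\bT)\le Cr/m\le8C\max\{r/d,\sqrt{r/n}\}.\qedhere
\]
\end{proof}

\textbf{Remark 2:} Real entries behave differently. Truncating the singular value decomposition of a nonzero matrix of rank $d$ gives a rank $r$ matrix whose normalized Frobenius inner product with it is at least $\sqrt{r/d}$. The first part of the theorem shows that no such guarantee holds for signs.

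\subsection{Connections to Sign Rank}
The sign rank of $\bG\in\{\pm1\}^{n\times n}$ is the least rank of a real matrix $\bM$ with $G_{uv}M_{uv}>0$ for all $u,v$. The construction carries over to this setting.

\begin{theorem}
For all integers $d\ge1$ and $n\ge d^2$, there is an $n\times n$ sign matrix of sign rank at most $d$ with the following property. For every $r\ge1$, each matrix of sign rank at most $r$ agrees with it on at most a $\frac12+Cr/d$ fraction of the entries.
\end{theorem}
\begin{proof}
Let $m=\lceil d/2\rceil$, and divide the rows and the columns into groups $V_1,\dots,V_m$ as before. Put $G_{uv}=s_u(j)s'_v(i)$ for $u\in V_i$ and $v\in V_j$, where all signs are independent and uniform. Define $w'$ from $s'$ as $w$ was defined from $s$. The proof of Theorem \ref{thm:rank} shows that $\sum_{k=2}^{2m}w_u(k)w'_v(k)$ has the sign of $G_{uv}$. So $\bG$ has sign rank at most $2m-1\le d$.

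The matrix $\bG$ is a random rank one filling of $m^2\le n$ blocks, with $N\le2n/m$. By Warren's theorem, the matrices of sign rank at most $r$ have capacity $2nr$. Apply Lemma \ref{lem:chain} and a union bound over $r$. With positive probability, for every $r$ all these matrices $\bA$ satisfy $\langle\bG,\bA\rangle\le9600\,n^2r/m\le Cn^2r/d$.
\end{proof}

\section{Conclusion}
\label{sec:conc}
We determined the largest minimum feedback arc set of a rank $d$ tournament, up to constants in its distance from half the edges. Blockwise flips attain it, and on these tournaments the advantage of the best lower dimensional model grows only linearly with its dimension. Two problems remain. One is to find the leading constant in Theorem \ref{thm:main}. The other is to decide whether every rank $d$ tournament has $\alpha_r(\bT)=\Omega(r/d)$ for $r\le d$, which would close the gap in the second part of Theorem \ref{thm:approx}.

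\appendix
\section{Appendix}
\textbf{Proof of Lemma \ref{lem:tail}}
\begin{proof}
Let $B$ be one block of $\Delta/(2F)$. Its singular values $\lambda_k$ satisfy $\sum_k\lambda_k^2\le1/4$. Let $\gamma$ be an independent standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$ twice,
\[
\E\,e^{\xi^\top B\eta}\le\E\,e^{\|B^\top\xi\|^2/2}=\E\,e^{\xi^\top B\gamma}\le\E\,e^{\|B\gamma\|^2/2}=\prod_k(1-\lambda_k^2)^{-1/2}\le(3/4)^{-1/2}<2 .
\]
The blocks of $\bZ$ are independent, so $\E\,e^{\langle\bZ,\Delta\rangle/(2F)}\le2^b$. Markov's inequality bounds the required probability by $2^be^{-y}\le2^{b-y}$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:trunc}}
\begin{proof}
Theorems \ref{thm:rank} and \ref{thm:guarantee} give $\alpha_2(\bT)\ge1/(16m)$, which covers $r\le4$. For $r\ge6$, put $q=r/2-2$, so that $r/6\le q\le2m$.

Call $i+j$ the \emph{level} of a pair with ends in $V_i$ and $V_j$. The levels $2,\dots,2m$ can be covered by at most $4m/q$ intervals of $q$ integers. So some interval $I=\{a,\dots,a+q-1\}$ contains the levels of at least a $q/(4m)$ fraction of all pairs. For $u\in V_i$ put $\bar w_u(k)=2^{-(k-2i)^2}$. For a sign $\theta$, replace \eqref{eq:M} by
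\[
M'_{uv}=(v-u)\Big(\sum_{k\in I}w_u(k)w_v(k)+\theta\sum_{k\in\{a-1,\,a+q\}}\bar w_u(k)\bar w_v(k)\Big).
\]
This matrix is skew symmetric and has rank at most $2(q+2)=r$.

Fix $u<v$, and consider the term whose index $k$ is nearest to the level of this pair. It is nonzero. By the identity in the proof of Theorem \ref{thm:rank}, a term at distance $t$ from it has at most $4^{-t^2}$ times its absolute value. So it determines the sign of $M'_{uv}$. That sign is $T_{uv}$ if the level lies in $I$, and $\theta$ otherwise. Choose $\theta$ so that the pairs of the second kind make a nonnegative total contribution to the correlation. Then $\alpha_r(\bT)\ge q/(4m)\ge r/(24m)$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:all}}
\begin{proof}
For $r=2$, Theorem \ref{thm:guarantee} gives $\alpha_2(\bT)\ge1/(4\sqrt n)$, which suffices. For $r\ge4$, put $q=r/2-1\ge r/4$. Let $U$ contain the first $\lfloor n/2\rfloor$ nodes and $W$ the rest. Split $U$ into $q$ nonempty sets $U_1,\dots,U_q$, each of size at most $n/q$.

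By (K) and averaging, there are signs $(x_u)_{u\in U}$ with
\[
\sum_{t=1}^q\sum_{v\in W}\Big|\sum_{u\in U_t}x_uT_{uv}\Big|\ge|W|\sum_{t=1}^q\sqrt{|U_t|/3}\ge|U||W|\sqrt{\frac q{3n}} .
\]
Let $y_{t,v}\in\{\pm1\}$ be the sign of the inner sum, chosen arbitrarily if the sum is zero. Put $M_{uv}=-M_{vu}=x_uy_{t,v}$ for $u\in U_t$ and $v\in W$, and set all other entries to zero. This matrix has rank at most $2q$.

Now add the matrix $(\theta(v-u)/n)_{u,v}$, where $\theta=\pm1$. The sum has rank at most $r$ and no zero off the diagonal, and its signs between $U$ and $W$ are unchanged. Choose $\theta$ so that the pairs inside $U$ and inside $W$ make a nonnegative total contribution. Since $|U||W|\ge\frac12\binom n2$, we obtain $\alpha_r(\bT)\ge\frac12\sqrt{r/(12n)}\ge\frac17\sqrt{r/n}$.
\end{proof}

\end{document}
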